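# Interior Point Methods Are Nearly Round-Optimal for Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two machines that share a training set in $\mathbb R^d$ can fit a least squares model in one round of communication. To fit a linear classifier, the best known protocols with polynomial-size messages are interior point methods, which take about $\sqrt d$ rounds. We prove that this dependence on the dimension is necessary. Every randomized protocol with messages of $\exp(d^{o(1)})$ bits needs $d^{1/2-o(1)}$ rounds to find a separating hyperplane, even when the margin is $d^{-3/4}$ and local computation is unlimited. The bound carries over to support vector machines, logistic regression and multi-pass streaming linear programming. Up to factors $d^{o(1)}$, we show that two machines need exactly $\min\{\gamma^{-2/3},\sqrt d\}$ rounds for classification with margin $\gamma\ge\exp(-d^{o(1)})$, and $\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$ rounds for Lipschitz convex minimization to accuracy $\epsilon$. The main tool is an explicit, well-conditioned encoding of $T$ steps of pointer chasing as a linear program in dimension $T^{2+o(1)}$.

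## 1. Introduction

When a training set is stored on several machines, every synchronization has a fixed cost, and it is natural to trade larger messages for fewer rounds. For least squares this trade works perfectly. Each machine sends its second moments, and the problem is solved in one round, whatever the sample size and the conditioning.

For the losses used in classification, much less is known. A machine can send Hessians, sketches, coresets or support vectors, and it can solve local problems exactly. If the number of rounds must be polylogarithmic in the sample size and the conditioning, then the best guarantee obtained from these options is $\tilde O(\sqrt d)$ rounds in dimension $d$. This is the iteration count of interior point methods (Nesterov and Nemirovskii, 1994; Lee and Sidford, 2014).

It is not clear in advance that $\sqrt d$ reflects a limit on information. Constant-factor $\ell_\infty$ regression, which is a linear program with symmetric constraints, needs only $\tilde O(d^{1/3})$ least squares solves (Jambulapati et al., 2022). If the classifier need not be linear, boosting fits $n$ separable examples in $O(\log n)$ rounds (Balcan et al., 2012; Daumé et al., 2012). To our knowledge, published lower bounds do not exclude a protocol that finds a linear separator in a polylogarithmic number of rounds.

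In this paper we close this gap up to subpolynomial factors. Our contributions are the following.

**A lower bound for linear classifiers** Finding a separating hyperplane takes $d^{1/2-o(1)}$ rounds, already for two machines, an inverse polynomial margin and quasi-polynomially many examples. The only restriction on the protocol is the length of its messages.

**Optimality of the interior point bound** For two Lipschitz convex functions and small $\epsilon$, we prove that $d^{1/2-o(1)}\log(1/\epsilon)$ rounds are needed. Thus the product form of the classical bound $O(\sqrt d\log(d/\epsilon))$ is also necessary. The lower bound is nearly tight at low accuracy as well.

**A stable encoding of sequential computation** We encode a chain of $T$ table lookups by linear constraints in dimension $T^{2+o(1)}$, with margin of order $T^{-3/2}$. The construction is deterministic, and its analysis consists of one explicit dual vector.

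Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the primal encoding and its dual certificate. Section 6 states the lower bounds, and Section 7 gives matching protocols. All proofs are in Section 8, and Section 9 concludes.

## 2. Related Work

The communication cost of convex optimization was first studied by Tsitsiklis and Luo (1987). Arjevani and Shamir (2015) proved round lower bounds, including $\Omega(1/\epsilon)$ for Lipschitz functions, and Scaman et al. (2018) extended them to networks. These multi-round bounds assume that iterates lie in a span generated by local operations. Similar assumptions are made in recent work (Kluger et al., 2026; Luo et al., 2026). They do not cover a protocol that sends an arbitrary summary of its data.

A second line of work allows arbitrary messages and bounds the total number of bits needed for halfspace learning and linear programming (Kane et al., 2019; Vempala et al., 2020; Braverman et al., 2021; Ghadiri et al., 2024). These totals are polynomial in $d$. They therefore give no bound on rounds once a single message may have a larger polynomial size.

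The closest lower bound is that of Assadi et al. (2019), which builds on Chan and Chen (2007). They showed that solving a planar linear program with $n$ constraints in $R$ rounds takes $n^{\Omega(1/R)}/\mathrm{poly}(R)$ bits. This is nearly tight in fixed dimension, but it yields at most $O(\log n)$ rounds. We use their idea of nesting instances at decreasing scales to obtain the factor $\log(1/\epsilon)$. The factor $\sqrt d$ needs a different construction.

Bounds of the same shape as ours are known in restricted models. Bubeck et al. (2019) proved that $\tilde\Omega(\sqrt d)$ rounds of parallel gradient queries are needed. Their hard function is hidden behind an oracle, whereas our machines know their functions completely. Kornowski and Shamir (2025) proved that deterministic separation takes $\tilde\Omega(\gamma^{-2/3})$ matrix-vector products. Deza et al. (2008) gave iteration lower bounds for methods that follow the central path.

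On the algorithmic side, Liu et al. (2023) solve linear programs in $\tilde O(\sqrt d\log(1/\epsilon))$ streaming passes and $\tilde O(d^2)$ space. The exponent $2/3$ is attained by the ball acceleration of Carmon et al. (2020). Our upper bounds use known techniques, and we include them to verify tightness in our model. Our lower bound uses the pointer chasing argument of Nisan and Wigderson (1993) and the polynomial set systems of Nisan and Wigderson (1994).

## 3. Preliminaries

Logarithms are in base two, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$.

An **$(R,S)$-protocol** runs for $R$ rounds. In each round, every machine broadcasts $S$ bits. A message is an arbitrary function of the sender's input, the messages of earlier rounds and shared randomness. The output is a function of the messages and the randomness. This model includes protocols run through a server that holds no data. A protocol **solves** a problem if it succeeds with probability at least $2/3$ on every admissible input.

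A sample of pairs $(x_i,y_i)$ with $\|x_i\|\le1$ and $y_i\in\{\pm1\}$ has **margin** $\gamma$ if some unit vector $w^*$ satisfies $y_i\langle w^*,x_i\rangle\ge\gamma$ for all $i$. The **separation problem** is to output any $w$ with $y_i\langle w,x_i\rangle>0$ for all $i$.

In the **minimization problem**, machine $\ell\in\{1,2\}$ holds a convex $1$-Lipschitz function $f_\ell:\mathbb R^d\to\mathbb R$. The goal is to output a point of the unit ball at which $f_1+f_2$ is within $\epsilon$ of its minimum over that ball.

For the lower bounds we fix integers $S\ge d\ge4$ and a power of two $B$ such that
$$
2\sqrt{\log d\cdot\log\log S}\ \le\ \log B\ \le\ \tfrac17\log d. \tag{1}
$$
This condition forces $\log d\ge196$ and $\log B\ge28$. If $S\le\exp(d^{o(1)})$, it can be met with $B=d^{o(1)}$ for all large $d$. We also set $N=2S^5$.

In **pointer chasing**, there are tables $\pi_0,\dots,\pi_{K-1}:[N]\to[N]$. Machine 1 holds the tables of even index, and machine 2 holds the others. The path is defined by $u_0=1$ and $u_{t+1}=\pi_t(u_t)$. The following is a version of the bound of Nisan and Wigderson (1993).

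**Lemma 1** *If $K\le S$, every $(R,S)$-protocol that computes the parity of $u_K$ has $R\ge K$.*

## 4. Primal Encoding

We will associate a vector with each possible step of a path, so that the vectors along a complete path sum to zero. The difficulty is that convex combinations of unrelated steps may also cancel.

The following informal calculation motivates the construction. Suppose that each time has its own block of coordinates, in which pointers are represented by codewords with overlap $\delta$. An error of order $\delta$ can then enter at each of the $T$ steps, so we need $\delta\approx1/T$. Each block then has dimension about $T^2$, for a total of $T^3$. To save a factor of $T$, we divide each block into about $T$ small cells, so that codewords interfere only within a cell. Cells are assigned in advance, at several time scales, so that a wrong path seldom shares a cell with the true one. Additional coordinates enforce these assignments.

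Fix an integer $T$ with $2\le T\le\sqrt d/B^3$, and set
$$
L=\lceil\log_BT\rceil,\qquad r=\lceil(L+1)\log N\rceil,\qquad q=B^2 .
$$
Then $L+2\le\log d/(2\log B)$ and $2\le r\le6(L+2)\log S\le\log^2S$. By (1), we have $L\log r\le\frac14\log B$. Hence
$$
4r^L\le B,\qquad TN^{L+1}\le S^{3\log d/\log B}. \tag{2}
$$

**Time tree.** The nodes of level $j\in\{0,\dots,L\}$ are the intervals obtained by cutting $\{0,\dots,T-1\}$ at the multiples of $B^{L-j}$. Nodes of different levels are regarded as distinct. They form a tree whose leaves are the times $t$. We label the children of each node by distinct elements of the field $\mathbb F_B$.

Let $s(I)$ be the first time in node $I$. If $I$ has parent $P$, let $o(I)=s(P)$. We call $I$ *pending* at time $t$ if $o(I)<t\le s(I)$. The parent of a pending node contains $t$, so at most $B$ nodes of each level are pending at any time.

**States.** Let $u=(u_0,\dots,u_{T-1})\in[N]^T$ be any sequence. If $I_0,\dots,I_L$ are the nodes that contain $t$, the state of $u$ at time $t$ is
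$$
\sigma_t(u)=\big(u_{s(I_0)},\dots,u_{s(I_L)}\big)\in[N]^{L+1}.
$$
Its last entry is $u_t$. The state $\sigma_t(u)$ determines $\sigma_{s(I)}(u)$ for every node $I$ that contains $t$. Together with $u_{t+1}$, it also determines $\sigma_{t+1}(u)$.

**Cells.** Since $2^r\ge N^{L+1}$, we can assign distinct polynomials $p_\sigma$ over $\mathbb F_B$, of degree at most $r$, to all states $\sigma$. The cell of the root is the empty string. If $I$ is the child of $P$ with label $\zeta$, define
$$
\kappa_I(u)=\big(\kappa_P(u),\ p_{\sigma_{s(P)}(u)}(\zeta)\big).
$$
A node of level $j$ thus has $B^j$ possible cells. The cell $\kappa_I(u)$ is determined by $\sigma_t(u)$ for any $t\in P$. We write $\kappa_t(u)$ for the cell of the leaf $t$.

**Step vectors.** Let $e[\cdot]$ denote standard basis vectors, which are distinct for distinct indices, and regard $\mathbb F_B$ as a subfield of $\mathbb F_q$. For $1\le t\le T-1$ and for each non-root node $I$, define
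$$
\Phi_t(u)=\sum_{\zeta\in\mathbb F_q}e\big[t,\kappa_t(u),\zeta,p_{\sigma_t(u)}(\zeta)\big],\qquad \Psi_I(u)=e\big[I,\kappa_I(u)\big].
$$
Set $\Phi_0=\Phi_T=0$. From now on, sums over $I$ exclude the root. For $0\le t\le T-1$, let
$$
a_t(u)=\Phi_{t+1}(u)-\Phi_t(u)+\sum_{I:\,o(I)=t}\Psi_I(u)-\sum_{I:\,s(I)=t}\Psi_I(u). \tag{3}
$$

**Proposition 2** *The step vectors use at most $d-T$ coordinates and have the following properties.*

1. *For every $u$, we have $\sum_{t=0}^{T-1}a_t(u)=0$.*
2. *The vector $a_t(u)$ is determined by $\sigma_t(u)$ and, if $t<T-1$, by $u_{t+1}$.*
3. *Any sum of $k$ step vectors with distinct times, possibly taken from different sequences, has squared norm at most $3kB^2$.*

## 5. Dual Certificate

We now construct, for each sequence $u$, a linear functional that is minimized by $u$ at every step simultaneously. Fix weights $c_0,\dots,c_{T-1}\ge0$ with sum $T$. For a node $I$ of level $j\ge1$ and for $0\le t\le T$, set
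$$
\beta_I=\frac{2T\,r^{L-j+1}}{q},\qquad \alpha_t=\sum_{i\ge t}c_i+\sum_{I\text{ pending at }t}\beta_I .
$$
The certificate of $u$ is
$$
\theta(u)=\sum_{t=1}^{T-1}\frac{\alpha_t}{q}\,\Phi_t(u)-\sum_I\beta_I\Psi_I(u). \tag{4}
$$

**Proposition 3** *For every $u$, we have $\|\theta(u)\|^2\le4.5\,T^3/B^2$ and*
$$
\Big\langle\theta(u),\sum_{i<t}a_i(u)\Big\rangle=\sum_{i\ge t}c_i\qquad(1\le t\le T-1). \tag{5}
$$
*Moreover, let $u'_0=u_0$. Suppose that either $t=T-1$, or $u'_t=u_t$ implies $u'_{t+1}=u_{t+1}$. Then*
$$
\big\langle\theta(u),\,a_t(u')-a_t(u)\big\rangle\ \ge\ c_t\cdot\mathbf 1\big[\sigma_t(u')\ne\sigma_t(u)\big]. \tag{6}
$$

The implication required for (6) holds whenever $u$ and $u'$ follow the same table at step $t$. Nothing is required at the other steps. This allows each machine to build its input from its own tables alone.

## 8ex. Placeholder

## 6. Lower Bounds

Throughout this section there are two machines, and (1) is assumed.

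**Theorem 4** *Let $0<\gamma\le1$. Suppose that an $(R,S)$-protocol solves the separation problem for all samples in $\mathbb R^d$ with margin $\gamma$ and at most $n=S^{3\log d/\log B}$ examples. Then*
$$
R+4\ \ge\ \min\Big\{(10\gamma)^{-2/3},\ \frac{\sqrt d}{B^3}\Big\}.
$$
*The same bound holds for distinguishing samples with margin $\gamma$ from samples in which the convex hulls of the two classes intersect. The hard examples have coordinates in $\{0,\pm\frac1{4B},\pm\frac14\}$.*

**Corollary 5** *Let $\phi\ge0$ be a nonincreasing loss with $\phi(0)=1$ and $\phi(z)\le2e^{-z}$ for $z\ge0$. Let $n$ be as in Theorem 4, and let $\lambda=d^{-3/2}/(8\ln^2(16n))$. Suppose that an $(R,S)$-protocol minimizes*
$$
P(w)=\sum_i\phi\big(y_i\langle w,x_i\rangle\big)+\lambda\|w\|^2
$$
*within a factor of $3$, or within an additive error of $1/2$, on all samples of size at most $n$. Then $R+4\ge\sqrt d/B^3$.*

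The corollary covers the hinge, squared hinge, exponential and base-two logistic losses.

**Remark 6** *For $S=\mathrm{poly}(d)$ and the smallest admissible $B$, the bound is $\sqrt d\cdot2^{-O(\sqrt{\log d\log\log d})}$, and $n$ is quasi-polynomial. For a small fixed $\eta>0$, the choice $B\approx d^{\eta/3}$ gives $\Omega(d^{1/2-\eta})$ rounds with polynomial $n$. The same choice of $B$ also permits messages of $\exp(d^{\Omega(\eta^2)})$ bits, with correspondingly larger $n$.*

**Remark 7** *Two machines can simulate one pass of a streaming algorithm in two rounds, by sending its memory. Hence linear programming with $\exp(d^{o(1)})$ bits of memory takes $d^{1/2-o(1)}$ passes, and the exponent of Liu et al. (2023) is optimal. Also, when $S=\mathrm{poly}(d)$, boosting fits our separable samples by a vote of halfspaces in $\mathrm{polylog}(d)$ rounds. Requiring a single halfspace therefore costs exponentially more rounds.*

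For general convex functions, we can reuse the same coordinates at many scales.

**Theorem 8** *Let $0<\epsilon\le1/2$ and $S\ge d\log(1/\epsilon)$. Every $(R,S)$-protocol that solves the minimization problem satisfies*
$$
R+3\ \ge\ \min\Big\{\frac1{16\epsilon},\ \frac{\sqrt d\,\log(1/\epsilon)}{48B^3\log d}\Big\}.
$$

## 7. Matching Protocols

The first protocol is the path-following method of Nesterov and Nemirovskii (1994), with one barrier per machine and rounded messages.

**Proposition 9** *Suppose that each of $m$ machines holds a convex body in $\mathbb R^D$ that contains the unit ball and lies in the concentric ball of radius $R_0$. A given linear function of unit norm can be maximized over the intersection, to accuracy $\epsilon\le1/2$, in $O(\sqrt{mD}\log(mDR_0/\epsilon))$ rounds. Each message has $O(D^2\log(2mDR_0))$ bits.*

For large margins, Algorithm 1 is faster. It combines the reweighting of Clarkson (1995) with the width reduction of Christiano et al. (2011). We identify each example with its signed version $y_ix_i$.

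**Algorithm 1** Separation by Reweighted Nets

**Input:** a width $\rho\ge1$ and an iteration count $K$. All examples start with weight one.

**for** $k=1,\dots,K$ **do**

1. Each machine broadcasts a subset of its examples that meets every open halfspace containing more than a $1/(8\rho)$ fraction of its local weight.
2. All machines compute the shortest vector $w_k$ with $\langle w_k,x\rangle\ge1$ for every example $x$ broadcast so far.
3. Each machine doubles the weights of its examples with $\langle w_k,x\rangle<1$, and broadcasts an example that minimizes $\langle w_k,x\rangle$.
4. Iteration $k$ is marked *wide* if one of these examples has $\langle w_k,x\rangle<-\rho$.

**end for**

**return** the sum of $w_k$ over the iterations that are not wide.

**Proposition 10** *For $n\ge2$ examples with margin $\gamma$ on any number of machines, Algorithm 1 with suitable $\rho$ and $K$ finds a separator in $O((\log n/\gamma)^{2/3}+\log n)$ rounds. Each message contains $O(d\gamma^{-2/3}\log(2d/\gamma))$ examples.*

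**Corollary 11** *Consider two machines and $d^3\le S\le\exp(d^{o(1)})$, as $d\to\infty$.*

1. *Suppose that $n\ge S^{2\sqrt{\log d}}$, that $n$ and $1/\gamma$ are at most $\exp(d^{o(1)})$, and that coordinates have $\lceil\log d\rceil$ bits. The optimal number of rounds for separation is $d^{\pm o(1)}\min\{\gamma^{-2/3},\sqrt d\}$.*
2. *Suppose that $1\le\log(1/\epsilon)\le S/d$. The optimal number of rounds for minimization is $d^{\pm o(1)}\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$.*

## 8. Proofs

We first prove the pointer chasing bound and the properties of the encoding. We then give the reductions and analyze the protocols.

### 8.1 Proof of Lemma 1

**Proof** Draw all table entries independently and uniformly. By averaging, it suffices to show that a deterministic protocol with $K-1$ rounds succeeds with probability less than $2/3$.

Let $G_t$ consist of $u_0,\dots,u_t$ and the messages of the first $t$ rounds. Let $\Delta_t$ be the expected total variation distance between the law of $u_{t+1}$ given $G_t$ and the uniform law. Then $\Delta_0=0$. Each piece of $G_t$ is a function of earlier pieces and of one machine's input, so the two inputs remain independent as the pieces are revealed.

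Fix $1\le t\le K-1$. Let $H$ consist of $G_{t-1}$ and the round-$t$ message of the owner of $\pi_t$. For $v\in[N]$, let $\tau_H(v)\in[0,1]$ be the distance between the law of $\pi_t(v)$ given $H$ and the uniform law.

Given $H$, the rest of $G_t$ is a function of the other machine's input. It is therefore independent of $\pi_t$, and the law of $u_t$ is the same as its law given $G_{t-1}$. It follows that
$$
\Delta_t=\mathbb E\,\tau_H(u_t)\le\Delta_{t-1}+\frac1N\sum_v\mathbb E\,\tau_H(v).
$$
The entropy of $H$ is at most $K(2S+\log N)\le3KS$. Since the entries of $\pi_t$ are independent, their mutual informations with $H$ sum to at most $3KS$. By the inequalities of Pinsker and Jensen, the last term above is at most $\sqrt{3KS/N}$. Hence
$$
\Delta_{K-1}\le K\sqrt{3KS/N}\le\sqrt{1.5/S}<1/6 .
$$
The output is a function of $G_{K-1}$, and $N$ is even. The success probability is thus at most $1/2+\Delta_{K-1}<2/3$. ■

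### 8.2 Proof of Proposition 2

**Proof** We have $B^L\le BT$, and (2) gives $L\le B/4$. The vectors $\Phi_t$ use at most $TB^Lq^2\le T^2B^5$ coordinates. The vectors $\Psi_I$ use at most $LTB^L\le T^2B^2$ coordinates. Adding $T$ gives at most $T^2B^6\le d$.

In the sum of (3) over all times, each $\Phi_t(u)$ and each $\Psi_I(u)$ occurs once with each sign. This proves the first property. The second follows from the facts about states and cells noted in Section 4.

Each step vector has at most $2q+L(B+1)\le3B^2$ nonzero entries. In a sum over distinct times, each coordinate receives at most one $+1$ and at most one $-1$. The sum therefore has entries in $\{0,\pm1\}$, which proves the third property. ■

### 8.3 Proof of Proposition 3

**Proof** By (2), the weight of a level-one node is $2Tr^L/q\le T/(2B)$. The weights decrease by a factor $r\ge2$ per level. The pending nodes at any time thus have total weight at most $T$, so $0\le\alpha_t\le2T$. The terms of (4) are orthogonal, $\|\Phi_t(u)\|^2=q$, and each level has at most $T$ nodes. Therefore
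$$
\|\theta(u)\|^2\le T\,\frac{(2T)^2}{q}+2T\Big(\frac T{2B}\Big)^2=\frac{4.5\,T^3}{B^2}.
$$
Equation (5) follows from the identity
$$
\sum_{i<t}a_i(u)=\Phi_t(u)+\sum_{I\text{ pending at }t}\Psi_I(u).
$$

To prove (6), define for all times and all nodes, including the root,
$$
W_t=\mathbf 1[\sigma_t(u')\ne\sigma_t(u)],\qquad H_I=\mathbf 1[\kappa_I(u')=\kappa_I(u)],\qquad\omega_I=W_{s(I)}H_I .
$$
Thus $\omega_I$ indicates a wrong state in the right cell. We write $\omega_t$ for its value at the leaf $t$. Since $u'_0=u_0$, we have $W_0=0$ and $\omega_{\rm root}=0$. We need three facts.

First, if the states agree at time $s(I)$, then the cells of $I$ agree. Hence
$$
H_I-1=\omega_I-W_{s(I)}. \tag{7}
$$

Second, for every internal node $P$,
$$
\sum_{I\text{ child of }P}(1-H_I)\ \ge\ \Big(\sum_{I\text{ child of }P}W_{s(P)}\Big)-r\,\omega_P . \tag{8}
$$
If $W_{s(P)}=0$, both sides vanish. Otherwise, $H_I=1$ requires both that $H_P=1$ and that two distinct polynomials of degree at most $r$ agree at the label of $I$. This happens for at most $r\omega_P$ children.

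Third, for $1\le t\le T-1$,
$$
\frac1q\langle\Phi_t(u),\Phi_t(u')\rangle=1-W_t+\delta_t,\qquad0\le\delta_t\le\frac rq\,\omega_t . \tag{9}
$$
Indeed, the inner product is $q$ for equal states, zero for different cells, and at most $r$ in the remaining case. We set $\delta_0=\delta_T=W_T=0$.

Substituting (3) and (4), we find that the left side of (6) equals
$$
\alpha_{t+1}(\delta_{t+1}-W_{t+1})+\alpha_t(W_t-\delta_t)+\sum_{o(I)=t}\beta_I(1-H_I)+\sum_{s(I)=t}\beta_I(H_I-1).
$$
The hypothesis on step $t$ gives $W_{t+1}\le W_t$. We drop $\delta_{t+1}\ge0$, apply (8) to each internal node that starts at $t$, and apply (7) to the last sum. The result is a lower bound that is linear in $W_t$ and in the variables $\omega$. We examine the coefficients in turn.

- The root contributes nothing, because $\omega_{\rm root}=0$.
- For any other internal node $P$ that starts at $t$, the children have weight $\beta_P/r$. The coefficient of $\omega_P$ is $\beta_P-r(\beta_P/r)=0$.
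- The leaf $t$ has weight $2Tr/q$. By (9), the coefficient of $\omega_t$ is $(2T-\alpha_t)r/q\ge0$.
- The coefficient of $W_t$ is
$$
\alpha_t-\alpha_{t+1}+\sum_{o(I)=t}\beta_I-\sum_{s(I)=t}\beta_I .
$$
The difference of the two sums is the change in total pending weight from time $t$ to time $t+1$. By the definition of $\alpha_t$, the coefficient equals $c_t$.

This proves (6). ■

### 8.4 Proof of Theorem 4

**Proof** We may assume that the minimum in the theorem exceeds $4$. Let $T$ be the largest even integer that does not exceed it. Consider pointer chasing with tables $\pi_0,\dots,\pi_{T-2}$ and true path $u^*\in[N]^T$. Define
$$
U_t=\{u:u_0=1,\ u_{t+1}=\pi_t(u_t)\}\quad(t\le T-2),\qquad U_{T-1}=\{u:u_0=1,\ u_{T-1}\text{ is even}\}.
$$
Take $T$ further basis vectors $b_0,\dots,b_{T-1}$, put $b_T=b_0$, and let
$$
x_t(u)=\frac{a_t(u)+B(b_t-b_{t+1})}{4B}.
$$
By Proposition 2, these vectors lie in the unit ball of $\mathbb R^d$.

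Machine 1 holds the examples $(x_t(u),+1)$ for even $t$ and $u\in U_t$. Machine 2 holds the examples $(-x_t(u),-1)$ for odd $t$ and $u\in U_t$. Each machine can form its examples without communication. By Proposition 2 and (2), there are at most $TN^{L+1}\le n$ distinct examples.

Suppose that $u^*_{T-1}$ is even. Then $u^*\in U_t$ for all $t$, and $\sum_tx_t(u^*)=0$. Each machine holds $T/2$ of the corresponding examples, so the convex hulls of the two classes intersect. In particular, there is no separator.

Suppose that $u^*_{T-1}$ is odd. Take $c_{T-1}=T$ and all other $c_t=0$, and let $\theta=\theta(u^*)$. By (5), the value $\langle\theta,a_t(u^*)\rangle$ is $T$ for $t=0$, is $-T$ for $t=T-1$, and is zero otherwise. Every $u\in U_{T-1}$ has $\sigma_{T-1}(u)\ne\sigma_{T-1}(u^*)$. Thus (6) gives
$$
\langle\theta,a_t(u)\rangle\ge T\cdot\mathbf 1[t=0]\qquad\text{for all }t\text{ and all }u\in U_t. \tag{10}
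$$
Let $w=\theta+B^{-1}\sum_{t=1}^{T-1}(T-t)b_t$. The value $\langle w,B(b_t-b_{t+1})\rangle$ is $1-T$ for $t=0$, and is $1$ otherwise. Hence $\langle w,x_t(u)\rangle\ge1/(4B)$ for every example. Since $\|w\|^2\le5.5\,T^3/B^2$, the margin is at least $1/(10T^{3/2})\ge\gamma$.

A protocol for the decision problem therefore computes the parity of $u^*_{T-1}$. A protocol for separation does so with one more round, in which each machine reports whether the output classifies all of its examples correctly. Lemma 1 gives $R+1\ge T-1$, and the theorem follows. ■

### 8.5 Proof of Corollary 5

**Proof** Suppose that the unit vector $w^*$ has margin $\gamma=d^{-3/4}$. At the point $w^*\ln(16n)/\gamma$, the total loss and the regularizer are each at most $1/8$. Thus $\min P\le1/4$, and a successful output has $P(w)<1$. An example with $y_i\langle w,x_i\rangle\le0$ would contribute at least $1$, so $w$ is a separator. Theorem 4 applies, and $(10\gamma)^{-2/3}\ge\sqrt d/B^3$. ■

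### 8.6 Proof of Theorem 8

**Proof** We construct functions whose minimum takes values at least $4\epsilon$ apart for the two parities of the last pointer. The functions are bounded by $2$ on the unit ball. Given an $\epsilon$-minimizer, the machines can then determine the parity in one more round, by announcing their values to within $\epsilon/2$. Let $T_0=\sqrt d/B^3$, which is at least $16$ by (1).

*Low accuracy.* Let $T=\lfloor\min\{T_0,1/(16\epsilon)\}\rfloor$. If $T<2$, the theorem is trivial. Otherwise, with the sets $U_t$ defined as in Section 8.4, let
$$
f_1(w)=\frac1{B\sqrt{3T}}\sum_{t\text{ even}}\ \max_{u\in U_t}\big(-\langle w,a_t(u)\rangle\big),
$$
and define $f_2$ in the same way using odd $t$. Both functions are convex, and they are $1$-Lipschitz by Proposition 2.

If the last pointer is even, choosing $u^*$ in every maximum shows that $f_1+f_2\ge0$. If it is odd, then (10) shows that the value at $\theta/\|\theta\|$ is at most
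$$
-\frac{T}{B\sqrt{3T}\,\|\theta\|}\le-\frac1{4T}\le-4\epsilon .
$$
Lemma 1 gives $R+1\ge T-1$. This proves the theorem when $\epsilon>d^{-8}$, since in that case $\log(1/\epsilon)<48\log d$.

*High accuracy.* Suppose that $\epsilon\le d^{-8}$. Let $T$ be the largest odd integer that is at most $T_0$, and let $E=\lfloor\log(1/\epsilon)/(8\log d)\rfloor$. Consider pointer chasing with $K=E(T-1)\le S$ tables, divided into $E$ epochs of $T-1$ tables each.

For an epoch $k$ and a pointer $v$, let $U^1_{k,v}$ be the set of sequences in $[N]^T$ that start at $v$ and follow the tables of epoch $k$ at even steps. Define $U^2_{k,v}$ in the same way using odd steps. Since $T-1$ is even, machine $\ell$ knows $U^\ell_{k,v}$. The two sets have exactly one common element.

Use the certificate with all $c_t=1$, and put
$$
z(u)=\sum_{t\text{ even}}a_t(u)=-\sum_{t\text{ odd}}a_t(u).
$$
Propositions 2 and 3 give $\|z(u)\|\le d$ and $\|\theta(u)\|\le d$. Two distinct elements of $U^1_{k,v}$ first differ at an even index, and two distinct elements of $U^2_{k,v}$ first differ at an odd index. Summing (6) over the times of the corresponding parity gives
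$$
(-1)^\ell\big\langle\theta(u),z(u')-z(u)\big\rangle\le-1\qquad\text{for distinct }u,u'\in U^\ell_{k,v}. \tag{11}
$$

Set $Z=16d^2$ and $\mu=1/(800d^4)$. Start from the constant functions $F^1_{E+1,v}=\mathbf 1[v\text{ is odd}]$ and $F^2_{E+1,v}=0$. For $k=E,\dots,1$, define
$$
F^\ell_{k,v}(w)=\max_{u\in U^\ell_{k,v}}\Big\{(-1)^\ell\big\langle\theta(u),w-z(u)\big\rangle+\mu\,F^\ell_{k+1,u_{T-1}}\big(Z(w-z(u))\big)\Big\}. \tag{12}
$$
These functions are convex and are known to machine $\ell$. By induction, they are $2d$-Lipschitz and have absolute value at most $2d^2$ at the origin. The inductive step uses
$$
d+2d\mu Z\le2d,\qquad d^2+\mu(2d^2+2d^2Z)\le2d^2 .
$$

Let $\chi\in\{0,1\}$ be the parity of the pointer reached from $v$ through epochs $k,\dots,E$. We claim that $F^1_{k,v}+F^2_{k,v}$ has minimum $\mu^{E+1-k}\chi$, attained at a point of norm at most $2d$. This is clear for $k=E+1$.

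For the inductive step, let $u^*$ be the common element of the two sets. If we choose $u^*$ in both maxima, the linear terms cancel. The sum is therefore at least $\mu^{E+1-k}\chi$ everywhere.

Now let $w'$ be the minimizer given by the claim for $(k+1,u^*_{T-1})$, and put $w=z(u^*)+w'/Z$. Then $\|w\|\le2d$. For every $u$, we have $|\langle\theta(u),w'/Z\rangle|\le1/8$. The second term in (12) has absolute value at most $\mu(2d^2+6d^2Z)\le1/8$. Thus the expression indexed by $u^*$ is at least $-1/4$, while by (11) every other expression is at most $-3/4$. Both maxima are attained at $u^*$, so the lower bound is attained at $w$. This proves the claim.

Finally, let $f_\ell(w)=F^\ell_{1,1}(2dw)/(4d^2)$. These functions are $1$-Lipschitz and bounded by $2$ on the unit ball. The minimum of their sum over that ball is $\mu^E\chi/(4d^2)$, and
$$
\frac{\mu^E}{4d^2}\ge4d^{-5E-3}\ge4d^{-8E}\ge4\epsilon .
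$$
Lemma 1 now gives
$$
R+1\ge E(T-1)\ge\frac{\log(1/\epsilon)}{16\log d}\cdot\frac{T_0}3 .
$$
■

### 8.7 Proof of Proposition 9

**Proof** The body of machine $\ell$ has a $D$-self-concordant barrier $F_\ell$ (Lee and Yue, 2021). The sum $F=\sum_\ell F_\ell$ is a barrier for the intersection $\mathcal K$, with parameter $\nu=mD$. Let $\|\cdot\|_z$ be the norm defined by $\nabla^2F(z)$, let $\|\cdot\|_z^*$ be its dual, and let $c$ be the objective. We use the following facts (Nesterov, 2004, Sections 4.1 and 4.2).

1. We have $\|\nabla F(z)\|_z^*\le\sqrt\nu$ and $\|\nabla F_\ell(z)\|_z^*\le\sqrt D$.
2. If $\varrho=\|h\|_z<1$, then $z+h$ is interior to $\mathcal K$, and the norms at $z$ and $z+h$ agree within a factor of $1/(1-\varrho)$.
3. If $z'\in\mathcal K$ and $\langle\nabla F(z),z'-z\rangle\ge0$, then $\|z'-z\|_z\le3\nu$.
4. If $\tau>0$ and $\|\nabla F(z)-\tau c\|_z^*\le1/20$, then $z$ is within $2\nu/\tau$ of optimal.

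Fact 2 implies $\nabla^2F\succeq R_0^{-2}I$. Fact 3, applied to one of $\pm h$ for each unit vector $h$, implies $\nabla^2F(0)\preceq9\nu^2I$.

All machines maintain a pair $(z,g)$ with $\|\nabla F(z)-g\|_z^*\le1/20$. An iteration first changes $g$ by at most $1/20$ in the dual norm. It then moves $z$ by a vector $h$ that is within $1/100$, in the local norm, of the Newton step for $F-\langle g,\cdot\rangle$. Here $\varrho=\|h\|_z\le0.11$. Integrating the Hessian bound of Fact 2 gives
$$
\|\nabla F(z+h)-g\|_{z+h}^*\le\frac1{1-\varrho}\Big(\frac1{100}+\frac{\varrho^2}{1-\varrho}\Big)<\frac1{20},
$$
so the invariant is preserved.

Start with $z=0$ and with $g$ equal to a rounding of $\nabla F(0)$, so that $\|g\|\le6\nu^{3/2}$. By Fact 1, an iteration may multiply $g$ by $1\pm1/(40\sqrt\nu)$. Shrink $g$ until $\|g\|\le1/(40R_0)$. Then replace it by $c/(40R_0)$, which is also a permitted change. Finally, enlarge it until $g=\tau c$ with $\tau\ge2\nu/\epsilon$. This takes $O(\sqrt\nu\log(\nu R_0/\epsilon))$ iterations, and Fact 4 gives the required accuracy.

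Each iteration takes one round, in which machine $\ell$ sends $\nabla F_\ell(z)$ and $\nabla^2F_\ell(z)$. It uses coordinates in which the previous rounded total Hessian is the identity, and the original coordinates in the first round. By the bounds above, the eigenvalues of $\nabla^2F(z)$ in these coordinates, their inverses, and all transmitted entries are at most $\mathrm{poly}(\nu,R_0)$ in absolute value. Rounding each entry to $O(\log(2\nu R_0))$ bits therefore gives the Newton step within $1/100$, and the total Hessian within a factor of two. Every machine computes the same next pair $(z,g)$ from these messages. ■

### 8.8 Proof of Proposition 10

**Proof** The subsets in step 1 exist with size $O(d\rho\log(2d\rho))$, by the net theorem of Haussler and Welzl (1987).

The vector $w^*/\gamma$ is always feasible in step 2, so $\|w_k\|\le1/\gamma$. The feasible sets are nested and convex, which gives
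$$
\|w_{k+1}\|^2\ge\|w_k\|^2+\|w_{k+1}-w_k\|^2 .
$$
After a wide iteration, we have $\|w_{k+1}-w_k\|\ge\rho$. There are thus at most $1+(\gamma\rho)^{-2}$ wide iterations.

The halfspace $\{x:\langle w_k,x\rangle<1\}$ contains no point sent in step 1. Each local total weight therefore grows by a factor of at most $1+1/(8\rho)$ per iteration. It follows that each example is doubled at most $\log n+K/(4\rho)$ times. The output $w$ then satisfies, for every example $x$,
$$
\langle w,x\rangle\ge K-1-\frac1{(\gamma\rho)^2}-(1+\rho)\Big(\log n+\frac K{4\rho}\Big)\ge\frac K2-1-\frac1{(\gamma\rho)^2}-2\rho\log n .
$$
With $\rho=\max\{1,(\gamma^2\log n)^{-1/3}\}$, the right side is positive for some $K=O((\log n/\gamma)^{2/3}+\log n)$. Each iteration takes two rounds. ■

### 8.9 Proof of Corollary 11

**Proof** Both problems need at least one round. The lower bounds thus follow from Theorems 4 and 8 with $B=d^{o(1)}$.

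For separation, Proposition 10 applies when $\gamma^{-2/3}\le\sqrt d$, and its messages fit in $d^3$ bits. Otherwise, apply Proposition 9 with accuracy $\gamma/2$ to maximize $s$ over the intersection of the bodies
$$
\big\{(w,s):\ \|w\|\le1,\ -3\le s\le1,\ s\le y_i\langle w,x_i\rangle\text{ for all }i\text{ on machine }\ell\big\}.
$$
Each body contains the unit ball centered at $(0,-2)$ and has diameter $O(1)$.

For minimization, apply Proposition 9 to minimize $s_1+s_2$ over the intersection of the bodies
$$
\big\{(w,s_1,s_2):\ \|w\|\le1,\ s_1,s_2\in[-1,3],\ s_\ell\ge f_\ell(w)-f_\ell(0)\big\}.
$$
Each contains the unit ball centered at $(0,2,2)$. This gives $O(\sqrt d\log(d/\epsilon))$ rounds.

The remaining bound $O(1/\epsilon)$ is needed only when $1/\epsilon\le d$. Replace each $f_\ell$ by a Moreau envelope that is within $\epsilon/4$ of it and is $O(1/\epsilon)$-smooth. On the unit ball, an accelerated method for a $\Lambda$-smooth convex function with gradient errors of norm at most $\delta$ has error $O(\Lambda/k^2+\delta)$ after $k$ steps (d'Aspremont, 2008). Hence $O(1/\epsilon)$ rounds with messages of $O(d\log d)$ bits suffice. ■

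## 9. Conclusions

We have determined, up to factors $d^{o(1)}$, the number of rounds that two machines need for linear separation and for Lipschitz convex minimization. The exponent $1/2$ of interior point methods cannot be improved by more local computation, or by any messages of polynomial length.

The bounds are asymptotic, and they concern worst-case partitions of the data. It remains open whether the factor $2^{O(\sqrt{\log d\log\log d})}$ can be made polylogarithmic. Also, the functions that give the factor $\log(1/\epsilon)$ have exponentially many linear pieces, and we do not know whether quasi-polynomially many would suffice.
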